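# Smoothed Robust Isotonic Regression Has Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider isotonic regression with a robust loss and a quadratic penalty on successive differences, and ask whether an $\epsilon$-optimal fit can be computed in time polynomial in $n$ and $\log(1/\epsilon)$. For piecewise quadratic losses the answer depends only on the signs of the curvatures of the pieces. If the pieces are all convex or all concave, as for the truncated quadratic, MCP and SCAD, dynamic programming finds an exact global minimizer in polynomial time. If both signs occur, as for Hampel's loss, the same algorithm needs $n^{O(\log n)}$ operations, and the order of this exponent is optimal under the Exponential Time Hypothesis. The lower bound also holds for Tukey's biweight with unit weights and any fixed smoothing parameter. The upper bounds hold for all convex piecewise quadratic couplings on a chain, where the previous bound for exact dynamic programming was exponential.

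## 1 Introduction

This paper concerns the smoothed isotonic regression problem

$$\min_{x\in[0,1]^n}\ \sum_{i\in[n]} w_i\,\rho(x_i-y_i)+\lambda\sum_{i\in[n-1]}(x_{i+1}-x_i)^2\quad\text{where } x_1\le\dots\le x_n. \tag{1}$$

Here $n\ge2$, the $y_i$ are observations, the $w_i$ are positive weights, and $\lambda>0$. The *loss* $\rho$ is continuous, even, nondecreasing on $[0,\infty)$, and zero only at the origin. It need not be convex. All data, including the coefficients and breakpoints of $\rho$, are rational. We write $B$ for the length of the input and count bit operations.

Lim (2018) studied the case $\lambda=0$, with the aim of extending to robust losses the $\log(1/\epsilon)$ dependence on accuracy known for convex ones. That paper singles out the added $\ell_2$ penalty as a direction for further work. We ask whether the goal is attainable there: *does a polynomial dependence on $n$ and $\log(1/\epsilon)$ survive smoothing?*

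For piecewise quadratic losses, removing any one of the three ingredients makes the problem easy. With a convex loss it is a convex program. Without smoothing, each level of an optimal fit can be placed at a breakpoint or a stationary point of a sum of consecutive losses, which leaves polynomially many candidates. (This also applies to Tukey's biweight.) Without the order constraints, the value functions of the dynamic program are envelopes of linearly many parabolic arcs.

Our main contribution is to determine what happens when all three are present. In the table, $L=B+\log(1/\epsilon)$, linear pieces count as both convex and concave, and the lower bounds assume the Exponential Time Hypothesis (ETH).

| Loss | Examples | Complexity of Problem (1) |
|---|---|---|
| Piecewise quadratic, all pieces convex | Huber, truncated quadratic | exact in $\mathrm{poly}(B)$ |
| Piecewise quadratic, all pieces concave | MCP, SCAD, capped $\ell_1$ | exact in $\mathrm{poly}(B)$ |
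| Any other piecewise quadratic loss | Hampel | exact in $n^{O(\log n)}\mathrm{poly}(B)$; no $L^{o(\log L)}$ algorithm |
| Tukey's biweight, even with unit weights | | no $L^{o(\log L)}$ algorithm |

Every bounded, continuously differentiable, piecewise quadratic loss belongs to the third row. Rounding off the corner of the truncated quadratic therefore changes the complexity of the problem. The lower bounds concern high accuracy, as they must, since dynamic programming on a grid is polynomial in $1/\epsilon$ when the weights are bounded.

Section 2 sets up the exact dynamic program, and Section 3 bounds the size of its value functions. Section 4 gives the lower bound. Proofs are in Appendices A and B.

**Existing methods for smoothed isotonic regression.** For the squared loss, Burdakov and Sysoev (2017) give an $O(n^2)$ active-set method. Lu and Hochbaum (2021) treat general convex losses and convex couplings on a chain. Bach (2018) handles nonconvex losses with both smoothing and order constraints through submodular optimization, in time polynomial in $1/\epsilon$.

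Exact methods for nonconvex losses pass piecewise-defined functions along the chain. Kolmogorov et al. (2016) obtain $O(n^2)$ for piecewise linear losses with total variation. They remark that the number of breakpoints could grow exponentially for piecewise quadratic losses. Kuric et al. (2024) develop the dynamic program for piecewise quadratic losses and couplings, both possibly nonconvex, with an exponential worst-case bound. Our algorithm is this same dynamic program, and what is new is its analysis for convex couplings. We know of no earlier subexponential bound in this generality, and of no earlier hardness result for Problem (1).

**Related problems.** Two polynomial cases without order constraints are known on trees. One is convex quadratic optimization with indicators (Bhathena et al., 2024), which covers smoothing under the truncated quadratic. The other is box-constrained quadratic programming (Del Pia and Khajavirad, 2026). The latter paper also shows that minimizing general quartics on a path is strongly NP-hard.

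The rate $n^{\Theta(\log n)}$ is familiar from the number of breakpoints of parametric shortest paths (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). We borrow two outlines from that literature: halving for the upper bound, and a recursion with constantly many copies per level for the lower bound. Viewing minimizers of a chain as ordered orbits of planar maps goes back to Aubry and Le Daeron (1983). Composing triangle waves to produce many oscillations is also a known device (Telgarsky, 2016).

## 2 Dynamic Programming

The upper bounds apply to the more general problem

$$\min_{x\in[0,1]^n}F(x),\qquad F(x):=\sum_{i\in[n]}f_i(x_i)+\sum_{i\in[n-1]}g_i(x_{i+1}-x_i). \tag{2}$$

Each $f_i$ is continuous and piecewise quadratic on $[0,1]$. Each $g_i$ is convex, continuous and piecewise quadratic on a closed interval containing $0$, and is $+\infty$ elsewhere. Let $q$ be the total number of pieces. Endpoints of domains count as breakpoints. For a fixed piecewise quadratic loss, Problem (1) is the case $g_i(d)=\lambda d^2$ on $[0,\infty)$, with $q=O(n)$.

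---
**Algorithm 1** Exact dynamic program

---
**input:** functions $\{f_i\}$, $\{g_i\}$

1. Set $A_n\leftarrow f_n$.
2. For $i=n-1,\dots,1$, compute the list of maximal quadratic pieces of
$$A_i(z):=f_i(z)+\min_{z'\in[0,1]}\big[g_i(z'-z)+A_{i+1}(z')\big].$$
3. Let $x_1$ be the smallest minimizer of $A_1$.
4. For $i=1,\dots,n-1$, let $x_{i+1}$ be the smallest minimizer of $g_i(\cdot-x_i)+A_{i+1}$.

**return** $x$

---

**Lemma 2.1.** *The functions $A_i$ are continuous and piecewise quadratic. If each has at most $K$ pieces, Algorithm 1 returns a rational global minimizer in time $\mathrm{poly}(K,B)$.*

A single step can multiply the number of pieces, so bounding $K$ requires an argument about many steps at once.

## 3 A Quasi-Polynomial Bound on the Number of Pieces

It suffices to study $A_1$, since each $A_i$ is the first value function of a shorter chain. We may also assume that every piece of every $g_i$ is strictly convex. Indeed, adding $\tau d^2$ to each $g_i(d)$ changes $A_1$ by at most $n\tau$. A uniform limit of functions with at most $K$ quadratic pieces has at most $K$ pieces, as one sees by passing to a subsequence along which the breakpoints converge.

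### 3.1 Phases and orbits

Convexity of the $g_i$ makes $F$ submodular: $F(x\wedge x')+F(x\vee x')\le F(x)+F(x')$. Hence, if $x$ and $x'$ minimize $F$ subject to $x_1=z$ and $x'_1=z'\ge z$ respectively, then $x\wedge x'$ is also a minimizer for $z$. So each $z$ has a coordinatewise least minimizer $x(z)$, and $x(z)$ is nondecreasing in $z$ (Topkis, 1978).

It follows that $[0,1]$ splits into at most $2q+1$ intervals, possibly single points, on which each $x_i(z)$ stays at one breakpoint of $f_i$ or inside one open piece. We call these intervals *phases*, and we fix one of them.

Let $m+1$ be the first index greater than $1$ whose coordinate is at a breakpoint, with $m=n$ if there is none. The coordinates after $m$ are constant on the phase, because fixing $x_{m+1}$ separates the chain. For $2\le i\le m$, let $\phi_i$ be the affine function that equals $f_i'$ on the current piece.

The function $h_i(p):=\arg\min_d\,[g_i(d)-pd]$ is continuous, nondecreasing and piecewise linear. Its *thresholds* are the one-sided derivatives of the pieces of $g_i$ at their finite endpoints. There are at most $2q$ thresholds in all. On each interval that they cut out, $h_i$ is affine and takes values in one closed piece of $g_i$. We set $h_n=0$, with no thresholds.

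The first-order conditions for $x(z)$ in the coordinates $2,\dots,m$ give multipliers $p_1,\dots,p_m$, with $p_i\in\partial g_i(x_{i+1}-x_i)$ for $i<n$, such that

$$x_{i+1}=x_i+h_i(p_i),\qquad p_{i+1}=p_i+\phi_{i+1}(x_{i+1})\qquad(1\le i<m), \tag{3}$$

$$p_m=0\ \text{ if } m=n,\qquad x_m+h_m(p_m)=x_{m+1}\ \text{ if } m<n. \tag{4}$$

No constraint qualification is needed, because the $g_i$ are convex and piecewise quadratic. We fix one choice of multipliers for each $z$.

**Definition 3.1.** *The* orbit *of $z$ is the sequence $(x_i,p_i)_{i\in[m]}$. Its* pattern *is the vector $\pi$, where $\pi_i$ is the number of thresholds of $h_i$ that are at most $p_i$. A* window *is a set of consecutive indices in $[m]$.*

In Problem (1) we have $h_i(p)=\max(p,0)/(2\lambda)$, so up to ties the pattern records which order constraints are slack. Without order constraints there are no thresholds, and each phase has a single pattern.

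### 3.2 Counting patterns

Patterns are not monotone in $z$, and a pattern may disappear and later return. The key fact is that only comparable patterns can occur in between.

**Lemma 3.2.** *Let $z\le\bar z\le z'$ lie in one phase. Suppose that $z$ and $z'$ have the same pattern $\pi$ on a window. Then the pattern $\bar\pi$ of $\bar z$ on that window satisfies $\bar\pi\le\pi$ or $\bar\pi\ge\pi$ coordinatewise.*

A set of pairwise comparable patterns has at most $2q+1$ members. As a result, joining two windows multiplies the number of patterns by only $O(q)$, where a direct count would square it.

**Proposition 3.3.** *At most $(4q+2)^{\lceil\log_2n\rceil+1}$ patterns occur in a phase. If the pieces of all the $f_i$ are convex, or all are concave, then only $O(q^3)$ patterns occur.*

### 3.3 Putting it all together

Each pattern in each phase contributes one parabolic arc, and $A_1$ is the lower envelope of these arcs.

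**Theorem 3.4.** *Every $A_i$ has $q^{O(\log n)}$ pieces, and Algorithm 1 solves Problem (2) exactly in time $q^{O(\log n)}\mathrm{poly}(B)$. If the pieces of all the $f_i$ are convex, or all are concave, it runs in time $\mathrm{poly}(B)$.*

## 4 A Matching Lower Bound

Under ETH, the size $\chi$ of a maximum cut in a multigraph with $N$ vertices and $O(N)$ edges cannot be computed in time $2^{o(N)}$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reductions from 3-SAT through not-all-equal satisfiability (Papadimitriou, 1994). We will encode such a graph with $2^{O(\sqrt N)}$ observations.

A cut $\sigma\in\{\pm1\}^N$ is represented by the number

$$x_\sigma:=\tfrac12\sum_{v=0}^{N-1}\sigma_v8^{-v}.$$

Let $S_\delta$ be the set of points within distance $8^{-N}-\delta$ of some $x_\sigma$.

### 4.1 Simulating functions by springs

Write $p_+=\max(p,0)$. We work with an asymmetric spring $\gamma$ and its convex conjugate:

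$$\gamma(d):=\begin{cases}\frac3{28}d^2,&d\ge0,\\[2pt] \frac3{16}d^2,&d<0,\end{cases}\qquad \gamma^*(p)=\max_d\,[pd-\gamma(d)]=\tfrac43p^2+p_+^2 .$$

A *spring chain* of length $s\ge0$ is a function on $\mathbb R^{s+1}$ of the form

$$Q(z)=\sum_{i=0}^su_i(z_i)+\sum_{i=1}^s\kappa_i\,\gamma(z_i-z_{i-1}),$$

where the $u_i$ are rational polynomials of degree at most two and the $\kappa_i$ are positive rationals. We concatenate chains by identifying the last variable of one with the first variable of the next and adding the functions.

**Definition 4.1.** *A chain $Q$* $\delta$-simulates *a function $U:\mathbb R\to\mathbb R$ if the following hold.*

- *(L) For all $z$, $\;Q(z)\ge U(z_0)+(z_s-z_0)^2/\delta-\delta(1+z_0^2)$.*
- *(U) Every $x\in S_\delta$ has a* witness *$z$, meaning that $z_0=x$, $\max_i|z_i-x|\le\delta$ and $Q(z)\le U(x)+\delta$.*

Such a chain evaluates $U$ and passes its argument on almost unchanged. If we put a spring between large multiples of chains for $U$ and $-U$, the two values cancel and the spring is pulled by a force proportional to $U'$. This lets us apply a nonlinear function to the derivative.

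Call $U$ *$\Lambda$-tame* if $|U(x+d)-U(x)|\le\Lambda|d|(1+|x|+|d|)$ for all $x,d$.

**Lemma 4.2.** *There is an absolute integer constant $c_0$ with the following property. Let $\Lambda\ge2$, $0<\delta\le1/2$, $t=(\Lambda/\delta)^{c_0}$ and $\eta=t^{-4}$. Let $r\le\Lambda$, and let $\mu_j\in[1/\Lambda,\Lambda]$ and $\theta_j\in[-\Lambda,\Lambda]$ for $j\in[r]$. All parameters are rational.*

*(a) If $Q_j$ $\eta$-simulates a $\Lambda$-tame function $U_j$ for each $j\in[r]$, then the concatenation of the chains $\mu_jQ_j$ $\delta$-simulates $\sum_j\mu_jU_j$.*

*(b) Suppose that $Q_+$ and $Q_-$ $\eta$-simulate $U$ and $-U$, where $U'$ is $\Lambda$-Lipschitz and $|U'(0)|\le\Lambda$. Concatenate $t^2Q_+$, then $r$ springs, then $t^2Q_-$, where the $j$th spring costs $t^4\gamma(d_j)/\mu_j+t^2\theta_jd_j$ at displacement $d_j$. The result $\delta$-simulates $-\sum_j\mu_j\gamma^*(U'-\theta_j)$.*

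### 4.2 Encoding cuts

With Lemma 4.2, five chains for a periodic wave and $O(m)$ new springs give a chain for the wave of $m$ times the frequency. About $\sqrt N$ rounds with $m=8^{\sqrt N}$ reach every digit of $x_\sigma$.

**Proposition 4.3.** *In time $2^{O(\sqrt N)}$ one can construct a spring chain $Q$ such that $Q\ge-\chi$ everywhere, and $Q\le-\chi+\frac14$ at some point with all coordinates in $[-1,1]$.*

### 4.3 From springs to observations

A quadratic link with an order constraint can be stretched but not compressed. In series with unconstrained links it forms an asymmetric spring, and rescaling the variables gives all links the same coefficient.

**Proposition 4.4.** *Fix a rational $\lambda>0$. In time $2^{O(\sqrt N)}$ one can construct a positive integer $D$ and a rational function of the form*

$$P(x)=b_0+\sum_{j\in[\nu]}(a_jx_j^2+b_jx_j)+\lambda\sum_{j\in[\nu-1]}(x_{j+1}-x_j)^2,\qquad |a_j|\le2\lambda+1,$$

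*such that $DP(x)\ge-\chi$ for all nondecreasing $x\in\mathbb R^\nu$, and $DP(x^*)\le-\chi+\frac14$ for some nondecreasing $x^*\in[-3\nu,3\nu]^\nu$.*

Finally, we replace each term $a_jx_j^2+b_jx_j$ by a constant number of observations that the order constraints pool into one level. The coefficients $a_j$ can have either sign, which is where we use both signs of $\rho''$. Tukey's biweight with parameter $c$ is the loss with $\rho'(u)=u(1-u^2/c^2)_+^2$.

**Theorem 4.5.** *Fix a rational $\lambda>0$. Fix a loss $\rho$ that is either Tukey's biweight, or piecewise quadratic with both a strictly convex and a strictly concave piece. Unless ETH fails, no algorithm finds a feasible $\epsilon$-optimal solution of Problem (1) in time $L^{o(\log L)}$, where $L=B+\log(1/\epsilon)$. For Tukey's biweight this holds even when all $w_i=1$.*

The same construction shows, without any hypothesis, that the exponent in our bound on the number of pieces has the right order.

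**Corollary 4.6.** *There are instances of Problem (2), with quadratic $f_i$ and with $g_i(d)=\lambda d^2$ on $[0,\infty)$, in which $A_1$ has $n^{\Omega(\log n)}$ pieces.*

## 5 Conclusions and Future Work

Under ETH, smoothed isotonic regression with a piecewise quadratic loss is solvable in polynomial time exactly when the curvatures of the pieces do not take both signs. In the remaining cases its complexity is quasi-polynomial, and exact dynamic programming attains the optimal order of the exponent. For Tukey's biweight, no extension of the pruning approach to Problem (1) can be polynomial in the input length and $\log(1/\epsilon)$ on all instances.

We have not proved a matching upper bound for Tukey's biweight, because Lemma 3.2 uses the fact that the $\phi_i$ are affine. It also remains open whether the quasi-polynomial bound extends from chains to trees.

## A Proofs for the Upper Bound

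### A.1 Elementary facts on the dynamic program

*Proof of Lemma 2.1.* In the definition of $A_i$, the feasible $z'$ form a nonempty interval whose endpoints are continuous in $z$. Continuity of $A_i$ follows by induction.

Fix $i$ and $z$, and let $x$ be the lexicographically smallest minimizer of the problem on indices $i,\dots,n$ with $x_i=z$. Consider the affine space obtained by fixing $x_i$ and all coordinates and successive differences that sit at breakpoints. Near $x$, the objective on this space is a single quadratic, and $x$ is a stationary point of it. There is no other stationary point. Otherwise the quadratic would be constant on a line through $x$, and one direction along that line would be lexicographically decreasing.

Thus $x$ is determined by one of finitely many nonsingular linear systems, each with entries of polynomial length and a right-hand side affine in $z$. By Cramer's rule, $A_i(z)$ is the value of one of finitely many quadratics with rational coefficients of length $\mathrm{poly}(B)$. By continuity, $A_i$ is piecewise quadratic with pieces from this list, and its interior breakpoints are roots of their differences. The same argument without fixing $x_i$ shows that the lexicographically smallest global minimizer is rational and has polynomial length. This is the vector found in steps 3 and 4.

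For one piece of $g_i$ and one piece of $A_{i+1}$, the minimum over $z'$ is attained at an endpoint of one of the two pieces or at a unique stationary point. Hence $A_i-f_i$ is the lower envelope of $O(qK)$ parabolic arcs, each computed from a constant number of stored numbers. The envelope is found by polynomially many comparisons of algebraic numbers of constant degree and polynomial length. After merging equal adjacent pieces and reducing fractions, the length bound of the previous paragraph applies again, so lengths do not accumulate. ∎

### A.2 Main proof

*Proof of Lemma 3.2.* For $t\in[0,1]$, let $(X_l(t),P_l(t))$ be the convex combination of the orbits of $z$ and $z'$, with weight $t$ on the latter. The two orbits use the same affine piece of each $h_l$ on the window. So on the window, every combination satisfies (3) and has pattern $\pi$. Let $(\bar x_l,\bar p_l)$ be the orbit of $\bar z$. Since minimizers are ordered, each $X_l$ is nondecreasing and $X_l(0)\le\bar x_l\le X_l(1)$.

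Call an index $l$ *high* if some $t$ satisfies $X_l(t)=\bar x_l$ and $P_l(t)\le\bar p_l$. If $\bar\pi_l>\pi_l$, then $l$ is high. If $l$ is high, then $\bar\pi_l\ge\pi_l$.

We claim that if $l$ is high and $l+1$ is in the window, then $l+1$ is high. Take $t$ as in the definition. Since $h_l$ is nondecreasing, $X_{l+1}(t)\le\bar x_{l+1}\le X_{l+1}(1)$. Let $t'\ge t$ be smallest with $X_{l+1}(t')\ge\bar x_{l+1}$, so that equality holds at $t'$.

Suppose that $P_l(t')>\bar p_l$. Then some $t''\in[t,t')$ has $P_l(t'')=\bar p_l$, and

$$X_{l+1}(t'')=X_l(t'')+h_l(\bar p_l)\ge\bar x_l+h_l(\bar p_l)=\bar x_{l+1},$$

which contradicts the choice of $t'$. Hence $P_l(t')\le\bar p_l$. Adding $\phi_{l+1}(\bar x_{l+1})$ to both sides gives $P_{l+1}(t')\le\bar p_{l+1}$, proving the claim.

So if $\bar\pi_l>\pi_l$ at the first index where the patterns differ, then $\bar\pi\ge\pi$ on the whole window. The other case is symmetric, with the inequalities reversed and $t$ moving toward $0$. ∎

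*Proof of Proposition 3.3.* Put $r=2q+1$. Choose a finite subset $Z$ of the phase that realizes every pattern. The *lifetime* of a pattern on a window is the smallest interval containing the points of $Z$ at which it occurs.

If two lifetimes intersect, the left endpoint of one lies in the other. For two patterns on the same window, Lemma 3.2 then shows that they are comparable. Distinct comparable patterns have distinct coordinate sums, and these lie in $\{0,\dots,2q\}$. So for any window, each point lies in at most $r$ lifetimes.

Let $D_\ell$ be the largest number of patterns on a window with at most $2^\ell$ indices. Then $D_0\le r$. Split a window with at most $2^{\ell+1}$ indices into two halves. A pattern on the window is a pair of patterns on the halves, and the lifetimes of these two intersect. Charge the pair to a member whose left endpoint lies in the lifetime of the other. There are at most $2D_\ell$ patterns on the halves, and each is charged at most $r$ times. Thus $D_{\ell+1}\le2rD_\ell$, which gives the first bound.

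For the second bound, consider the at most $2q$ numbers $p_i-\theta$, where $\theta$ is a threshold of $h_i$. By (3), the difference of two of them, with indices $i\le j$, is a constant plus $\sum_{i<l\le j}\phi_l(x_l(z))$. The $\phi_l$ are all nondecreasing or all nonincreasing, so this difference is monotone in $z$. The phase therefore splits into $O(q^2)$ intervals on which the order of these numbers, including ties, is fixed. On each interval, the pattern is determined by how many of the numbers are nonnegative. ∎

*Proof of Theorem 3.4.* Fix a phase and a pattern. For this pattern each step of (3) is an invertible affine map, so the orbit is an affine function of $(x_m,p_m)$. Condition (4) confines $(x_m,p_m)$ to a line. Hence the vectors $x(z)$ with this pattern are collinear.

These vectors also lie in a common feasible polytope on which $F$ is a single quadratic, because each coordinate and each successive difference stays in one closed piece. Their closed convex hull is therefore a feasible segment, possibly a point, parametrized by $x_1$. Along it, $F$ is a parabolic arc that lies on or above $A_1$ and meets $A_1$ at every $z$ with the given pattern.

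So $A_1$ is the lower envelope of $K'$ arcs, one for each phase and pattern, and it has $O(K'^2)$ pieces. Proposition 3.3 gives $K'=q^{O(\log n)}$ in general, and $K'=O(q^4)$ when the curvatures have one sign. Lemma 2.1 completes the proof. ∎

## B Proofs for the Lower Bound

### B.1 Combining chains

*Proof of Lemma 4.2.* Write $x=z_0$ and $X=1+x^2$. In this proof, $O^*(\cdot)$ hides factors $\Lambda^{O(1)}$ that do not depend on $c_0$.

(a) Let $d_j$ be the displacement across $Q_j$, and let $\Delta=\sum_jd_j^2$. The first variable of each $Q_j$, and the last variable of the concatenation, are within $\sqrt{\Lambda\Delta}$ of $x$. By (L) and tameness, the total value is at least

$$\sum_j\mu_jU_j(x)+\frac{\Delta}{\Lambda\eta}-O^*\big(\sqrt{X\Delta}+\Delta+\eta X\big).$$

Since $\sqrt{X\Delta}\le X/t+t\Delta$, this is at least

$$\sum_j\mu_jU_j(x)-O^*(X/t)+\big(t^4/\Lambda-O^*(t)\big)\Delta .$$

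This implies (L) when $c_0$ is large.

For (U), start at $x\in S_\delta$ and use witnesses for $Q_1,\dots,Q_r$ in turn. All variables stay within $r\eta\le\delta/2$ of $x$, so each starting point lies in $S_\eta$. The value exceeds the target by at most $O^*(\eta)$.

(b) The terms $t^2\theta_jd_j$ are separable, so the construction is a spring chain. Let $e_\pm$ be the displacements across $Q_\pm$, and put

$$E=e_+^2+e_-^2,\qquad\Delta=\sum_jd_j^2,\qquad p=U'(x).$$

Then $|p|=O^*(\sqrt X)$. The chain $Q_-$ starts at $x'=x+e_++\sum_jd_j$, and

$$|U(x')-U(x)-p(x'-x)|\le\tfrac\Lambda2(x'-x)^2. \tag{5}$$

By (5) and (L) for $Q_\pm$, the total value is at least

$$\sum_j\Big[\frac{t^4\gamma(d_j)}{\mu_j}-t^2(p-\theta_j)d_j\Big]+t^6E-t^2\,O^*\big(\sqrt{XE}+E+\Delta+\eta X\big). \tag{6}$$

Set aside a fraction $1/t$ of each term $t^4\gamma(d_j)/\mu_j$. Since $\gamma(d)\ge d^2/10$, these parts sum to at least $t^3\Delta/(10\Lambda)$. What remains of the $j$th bracket is at least

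$$-\frac{\mu_j\gamma^*(p-\theta_j)}{1-1/t}\ge-\mu_j\gamma^*(p-\theta_j)-O^*(X/t).$$

Also $t^2\sqrt{XE}\le X/t+t^5E$. So (6) is at least

$$-\sum_j\mu_j\gamma^*(p-\theta_j)-O^*(X/t)+\Big(\frac{t^3}{10\Lambda}-O^*(t^2)\Big)\Delta+\big(t^6-O^*(t^5)\big)E.$$

The squared total displacement is at most $(r+2)(\Delta+E)$, so (L) follows for large $c_0$.

For (U), use a witness for $Q_+$, so that $|e_+|\le\eta$. Choose each $d_j$ to minimize its bracket in (6). The bracket then equals $-\mu_j\gamma^*(p-\theta_j)$, and $|d_j|=O^*(t^{-2})$. Thus $x'\in S_\eta$, and we finish with a witness for $Q_-$. All variables are within $O^*(t^{-2})$ of $x$. By (5), the value exceeds the target by at most $O^*(t^2\eta+t^{-2})=O^*(t^{-2})$. ∎

### B.2 Waves

*Proof of Proposition 4.3.* By adding isolated vertices, assume that $N=\ell^2$. We use the following immediate consequence of Definition 4.1.

(D) If $\tilde U\le U$ everywhere, with equality on $S_0$, then any chain that $\delta$-simulates $U$ also $\delta$-simulates $\tilde U$.

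**Two waves.** Let $V$ be the even, 4-periodic function with $V(x)=x^2/2$ on $[-1,1]$ and $V(x)=1-(x-2)^2/2$ on $[1,3]$. Its derivative is a triangle wave with values in $[-1,1]$. Let $W(0)=0$, and let $W'$ be $4V'$ clipped to $[-1,1]$. Then $W$ is also even and 4-periodic. We need three facts.

1. We have $(V')^2\le2V$, with equality on $[-1,1]+4\mathbb Z$.
2. If $G$ is even and 4-periodic and $m$ is an even integer, then $G(mV'(x))=G(mx)$. This holds because $V'(x)\in\pm x+2\mathbb Z$.
3. If $|x-x_\sigma|\le8^{-N}$ and $0\le v<N$, then $8^vx\in\sigma_v[\frac14,\frac34]+4\mathbb Z$, and so $W'(8^vx)=\sigma_v$. Indeed, the earlier digits contribute multiples of $4$. The later digits and the error contribute at most $\frac1{14}+\frac18<\frac14$ in absolute value. The same estimate gives $S_0\subseteq[-\frac34,\frac34]$.

**Applying an even function to a derivative.** Put $\Gamma_\theta(p)=\gamma^*(p-\theta)+\gamma^*(-p-\theta)$. For $\theta\ge0$,

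$$\Gamma_\theta(p)=\tfrac83(p^2+\theta^2)+(|p|-\theta)_+^2,\qquad \Gamma_{-\theta}(p)=\tfrac{14}3(p^2+\theta^2)-(|p|-\theta)_+^2 .$$

In particular, $\Gamma_0(p)=\frac{11}3p^2$.

Let $H$ be even, continuously differentiable and piecewise quadratic with finitely many pieces. It is a linear combination of $1$, $p^2$ and the functions $(|p|-\theta)_+^2$, where $\theta$ runs over its positive breakpoints. Use $\Gamma_\theta$ for the negative coefficients and $\Gamma_{-\theta}$ for the positive ones, and add a multiple of $\frac{11}3p^2-\Gamma_0=0$. This gives

$$H(p)=\text{const}+\beta p^2-\sum_j\mu_j\Gamma_{\theta_j}(p),\qquad\beta\ge1,\quad\mu_j>0. \tag{7}$$

Suppose that we can simulate $U$, $-U$ and $(U')^2$. Apply Lemma 4.2(b) once to $U$ and once to $-U$, and then add the terms of (7) by Lemma 4.2(a). This simulates $H(U')$ with five copies of the given chains and two new springs for each $j$.

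**The recursion.** We simulate $G(8^vx)$ for all $G\in\{V,-V,W,-W\}$ and $0\le v<N$. Given $G$ and a positive integer $m$, let $H$ be the continuously differentiable function with $H(p)=G(mp)$ on $[-1,1]$ and $H''=4m^2$ outside. It is even and has $O(m)$ pieces. Since $G'$ is 4-Lipschitz, $H(p)\ge G(mp)$ everywhere.

For $v=0$, take $m=1$ and $U(x)=x^2/2$. The functions $\pm U$ and $(U')^2$ are themselves chains of length zero. We obtain $H$, and hence $G$ by (D).

For $v\ge1$, put $a=8^{\max(v-\ell,0)}$, $m=8^v/a$ and $U(x)=V(ax)/a$. Rescale the chains for $\pm V(ax)$ by Lemma 4.2(a) to simulate $\pm U$ and $2V(ax)$. By facts 1 and 3 and (D), the last of these also simulates $(U')^2$. By fact 2, $H(U'(x))=G(8^vx)$.

**The cut function.** For each edge $uv$, Lemma 4.2(a) gives chains for $\pm U_{uv}$, where

$$U_{uv}(x)=8^{-u}W(8^ux)-8^{-v}W(8^vx).$$

Since $\Gamma_0(p)=\frac{11}3p^2$, parts (b) and (a) then give a chain that $\delta$-simulates

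$$\Psi(x):=-\tfrac14\sum_{\text{edges }uv}\big(W'(8^ux)-W'(8^vx)\big)^2,$$

with $\delta=8^{-N}/2$. A convex function on $[-1,1]^N$ is maximized at a vertex, so $\Psi\ge-\chi$ everywhere. By fact 3, $\Psi(x_\sigma)=-\chi$ for a maximum cut $\sigma$.

Add $\delta(1+z_0^2)$ to this chain to obtain $Q$. By (L), $Q\ge-\chi$. The witness for $x_\sigma$ has coordinates in $[-1,1]$ and value at most $-\chi+3\delta\le-\chi+\frac14$.

**Size.** In (7), the $\theta_j$ are multiples of $1/(4m)$ in $[-1,1]$. The jumps of $H''$ are integer multiples of $m^2$ of size at most $8m^2$, so we can take $\beta$ and all $\mu_j$ in $[\frac12,O(m^3)]$. Every function used in part (b) has a $2^{O(N)}$-Lipschitz derivative that vanishes at $0$. Every function used in part (a) is locally Lipschitz, with derivative bounded almost everywhere by $2^{O(N)}(1+|x|)$. Thus a single $\Lambda=2^{O(N)}$ serves for all applications of Lemma 4.2.

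The recursion has at most $\ell+1$ levels. Each level uses five copies and $O(8^\ell)$ new springs, so the final length is $2^{O(\ell)}$. Applications of Lemma 4.2 are nested to depth $O(\ell)$, and each requires of its inputs an accuracy given by $\log(1/\eta)=4c_0(\log(1/\delta)+\log\Lambda)$. All accuracies and coefficients therefore have $2^{O(\ell)}$ bits, and the construction takes time $2^{O(\ell)}$. ∎

### B.3 A single smoothing parameter

*Proof of Proposition 4.4.* Take $Q$ from Proposition 4.3. Choose a positive integer $D$ with $2^{O(\sqrt N)}$ bits so that $Q/D$ has two properties. Each unary term has quadratic coefficient in $[-1,1]$, and each spring has the form $4\lambda\gamma(d)/r$ with $r$ a positive integer.

By convexity and homogeneity,

$$\min\Big\{\sum_j\frac{\gamma(d_j)}{r_j}:\ \sum_jd_j=d\Big\}=\frac{\gamma(d)}{\sum_jr_j},$$

with the minimum attained at $d_j$ proportional to $r_j$. Writing $r$ as a sum of $O(1+\log r)$ powers of $4$, we may therefore assume that every spring is $4\lambda\gamma(d)/4^e$ for an integer $e\ge0$.

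Replace such a spring by a path of variables $z_j$, whose first and last variables are the ends of the spring. Assign to these variables the scales

$$\alpha_j:\qquad 1,\ \tfrac32,\ \underbrace{1,\tfrac12,\dots,2^{-e}}_{e+1},\ \underbrace{2^{-e},\dots,\tfrac12,1}_{e+1}.$$

The link from $j$ to $j+1$ costs $\lambda\alpha_j\alpha_{j+1}(z_{j+1}-z_j)^2$. On the one link between equal scales we impose $z_j\le z_{j+1}$, and the other links are free.

The quantity $1/(\alpha_j\alpha_{j+1})$ equals $4^e$ on the constrained link. Its sum over the free links is $\frac43+4\sum_{i=0}^{e-1}4^i=\frac434^e$. For a total displacement $d\ge0$, all links stretch and the minimum cost is $\lambda d^2/(\frac734^e)$. For $d<0$, the constrained link is rigid and the minimum cost is $\lambda d^2/(\frac434^e)$. Both equal $4\lambda\gamma(d)/4^e$. In both replacements, the optimal new variables lie between the two ends.

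Number all variables $1,\dots,\nu$ and substitute $x_j=o_j+\alpha_jz_j$. Here $o_1=0$, and $o_{j+1}-o_j$ is $0$ on constrained links and $3$ on free links. Let $P$ be the objective in the new variables.

The cost of a link has the same cross term as $\lambda(x_{j+1}-x_j)^2$, so the two differ by a separable quadratic. Adjacent scales have ratio in $[\frac12,2]$, so the quadratic coefficients of this difference are at most $\lambda$ in absolute value. The original unary terms sit at scale $1$. Hence $P$ has the stated form.

Every nondecreasing $x$ satisfies the constraints on $z$, so $DP(x)\ge-\chi$. Conversely, the point from Proposition 4.3 extends optimally to a feasible $z\in[-1,1]^\nu$. Since $\alpha_j+\alpha_{j+1}<3$, its image $x^*$ is nondecreasing, and it lies in $[-3\nu,3\nu]^\nu$. ∎

### B.4 Main proof

*Proof of Theorem 4.5.* Translate the domain to $[-\frac12,\frac12]$. Implied constants depend only on $\rho$ and $\lambda$. Take $P$, $D$ and $x^*$ from Proposition 4.4. For a small rational $\omega>0$ to be chosen, put

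$$\beta=3\nu+\max_{j\ge1}|b_j|,\qquad\zeta=\omega/\beta,\qquad P_\zeta(x)=\zeta^2P(x/\zeta).$$

The unary terms of $P_\zeta$ have quadratic coefficients $O(1)$ and linear coefficients $O(\omega)$. Also $\zeta x^*\in[-\omega,\omega]^\nu$.

The instance consists of $M$ unit-weight observations equal to $-\omega$, then $\nu$ *groups* of observations, then $M$ unit-weight observations equal to $\omega$. Here $M=C\nu$ for a large constant $C$. We call the two outer blocks *anchors*.

**Anchors.** Minimizing over the variables of an anchor gives the cost

$$\Phi(u):=\min\Big\{\sum_{j\in[M]}\big[\rho(u_j)+\lambda(u_{j+1}-u_j)^2\big]:\ u_1\le\dots\le u_{M+1}=u\Big\}.$$

For the left anchor the argument is $u^-:=\omega+(\text{first group variable})$. For the right anchor it is $u^+:=\omega-(\text{last group variable})$. The optimal $u_j$ lie between $0$ and $u$, so the bounds of the domain play no role.

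There is a constant $c_1>0$ with $\rho(u)\ge c_1u^2$ on $[-1,1]$. We have

$$\Phi(u)=M\rho(u)\ge c_1Mu^2\quad(-1\le u\le0),\qquad \Phi(u)=\varphi u^2+O(Mu^3)\quad(0\le u\le3\omega), \tag{8}$$

for a rational $\varphi\in[0,\lambda]$ computable in time $\mathrm{poly}(M)$. The first formula holds because all $u_j\le u$. For the second there are two cases.

- If $\rho$ has a kink at $0$, then for small $\omega$ we have $\rho(u_M)+\lambda(u-u_M)^2\ge\lambda u^2$ on $0\le u_M\le u$. So $\varphi=\lambda$.
- Otherwise, replace $\rho$ by its quadratic Taylor term at $0$. This changes $\Phi(u)$ by $O(Mu^3)$, and $\varphi$ is the value of the resulting convex quadratic program at $u=1$.

The groups will realize the unary terms of

$$\tilde P(x):=P_\zeta(x)-\varphi(\omega+x_1)^2-\varphi(\omega-x_\nu)^2.$$

**Groups.** Choose rational $\xi_1,\xi_2>0$ in the interiors of pieces of $\rho$, with $\rho''(\xi_1)>0>\rho''(\xi_2)$. Since $\rho$ is nondecreasing on $[0,\infty)$, we have $\rho'(\xi_1)>0$. To realize $ax^2+bx$ with $a=O(1)$ and $b=O(\omega)$, use the observations

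$$\xi_1-\tau,\quad\underbrace{\xi,\dots,\xi}_{k},\quad\underbrace{-\xi,\dots,-\xi}_{k},\quad-\xi_1-\tau,$$

with weight $w$ on the outer two and weight $w'$ on the others. We set $\tau=b/(2w\rho''(\xi_1))$ and arrange that

$$w\rho''(\xi_1)+kw'\rho''(\xi)=a+O(\omega). \tag{9}$$

For a piecewise quadratic loss, take $k=1$, $\xi=\xi_2$ and $w$ a large constant, and solve (9) exactly for $w'>0$. For Tukey's biweight, take $w=w'=1$. Let $k$ be a constant so large that the left side of (9) exceeds $a$ at $\xi=\xi_1$ and is below $a$ at $\xi=\xi_2$. Then find $\xi\in[\xi_1,\xi_2]\subset(0,c)$ by $O(\log(1/\omega))$ bisection steps.

Since $\rho$ is even, for small $u$ and $v$ we have

$$\rho(u-\xi)+\rho(v+\xi)=2\rho(\xi)+\rho'(\xi)(v-u)+\tfrac12\rho''(\xi)(u^2+v^2)+O(|u|^3+|v|^3), \tag{10}$$

and likewise at $\xi_1$.

Suppose that the variables $v_1\le\dots\le v_{2k+2}$ of a group lie in $[-R,R]$, where $\omega\le R\le R_0$ and $R_0$ is a small constant. Call $s=v_{2k+2}-v_1$ the *spread* of the group. Apply (10) to the outer pair with $(u,v)=(v_1+\tau,v_{2k+2}+\tau)$, and to $k$ inner pairs, each matching a copy of $\xi$ with a copy of $-\xi$.

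The linear term of the outer pair is $w\rho'(\xi_1)s$, and those of the inner pairs lie between $0$ and $O(s)$. Replacing every variable by $v_1$ in the quadratic terms changes them by $O(Rs)$. By (9), the loss of the group is a known rational constant plus

$$av_1^2+bv_1+\Theta(s)+O(R^3),$$

where $\Theta(s)$ lies between two positive constant multiples of $s$.

Let $x_j$ be the first variable of group $j$, and let $T$ be the sum of all spreads. Moving every group variable to its $x_j$ changes the smoothing terms among group variables by $O(RT)$. Let $\mathcal F$ be the objective of Problem (1), with the anchors minimized out and a known rational constant subtracted. If $R_0$ is small enough and all group variables lie in $[-R,R]$, with $\omega\le R\le R_0$, then

$$\mathcal F=\tilde P(x)+\Phi(u^-)+\Phi(u^+)+\Theta(T)+O(\nu R^3). \tag{11}$$

The constants in (11) do not depend on $C$.

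**Confinement.** Take a global minimizer, and let $R$ be the largest absolute value of its group variables. Suppose that $R>2\omega$. By monotonicity, the first group variable is $-R$ or the last is $R$. By (8), one anchor then costs at least $c_1MR^2/4$.

All terms of (1) are nonnegative, and setting the group variables to zero costs $O(\nu)$. So $R^2=O(1/C)$, and $R\le R_0$ for large $C$. Now (11) gives $\mathcal F\ge c_1C\nu R^2/4-O(\nu R^2)$ at the minimizer, while $\mathcal F=O(\nu\omega^2)$ when the group variables are zero. For large $C$ this is a contradiction. Hence $R\le2\omega$.

**Reading off the cut.** Take $C$ large enough that $c_1M\ge\lambda$ as well. Then (8) gives $\Phi(u)\ge\varphi u^2-O(\nu\omega^3)$ for all $|u|\le3\omega$. Also $u^-=\omega+x_1$, and $(u^+)^2$ differs from $(\omega-x_\nu)^2$ by $O(\omega T)$, which the term $\Theta(T)$ absorbs. At the minimizer, (11) therefore gives

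$$\min\mathcal F\ge P_\zeta(x)-O(\nu\omega^3),$$

with $x$ nondecreasing. Conversely, setting all variables of group $j$ to $\zeta x_j^*$ gives $\mathcal F\le P_\zeta(\zeta x^*)+O(\nu\omega^3)$. By Proposition 4.4,

$$-\chi-O(D\nu\beta^2\omega)\ \le\ \frac D{\zeta^2}\min\mathcal F\ \le\ -\chi+\tfrac14+O(D\nu\beta^2\omega).$$

Choose $\omega$ to be a small constant times $1/(D\nu\beta^2)$, so that both error terms are at most $\frac18$. Put $\epsilon=\zeta^2/(8D)$. After subtracting the known constant and multiplying by $D/\zeta^2$, the objective value of any $\epsilon$-optimal solution lies in $[-\chi-\frac18,-\chi+\frac12]$. This determines the integer $\chi$.

The instance is built in time $2^{O(\sqrt N)}$ and has $L\le2^{O(\sqrt N)}$. An algorithm with running time $L^{o(\log L)}$ would thus compute $\chi$ in time $2^{o(N)}$, contradicting ETH. ∎

*Proof of Corollary 4.6.* Start with the chain from Section B.2 that $\delta$-simulates $V(8^{N-1}x)$, with $\delta=8^{-N}/2$. Apply the transformation of Section B.3, which leaves $x_1=z_0$, and restrict all variables to $[-3\nu,3\nu]$. Let $A_1$ be the value function of $P$ under the order constraints.

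By (U), $DA_1\le\frac18+\delta$ at every $x_\sigma$. By (L), $DA_1(x)\ge1-2\delta$ whenever $x\in[-1,1]$ and $8^{N-1}x\in2+4\mathbb Z$. The points $x_\sigma$ lie in $2^{N-1}$ different periods of the wave, and these periods are separated by such points $x$. So $DA_1-\frac12$ changes sign $\Omega(2^N)$ times, and $A_1$ has $\Omega(2^N)$ pieces, while $\nu\le2^{O(\sqrt N)}$.

Mapping the domain affinely onto $[0,1]$ and rescaling the objective restores the coefficient $\lambda$ and preserves the number of pieces. ∎
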